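# Optimal worst-case estimation of the gradient norm of variational quantum landscapes from subexponentially many exact evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landscape analysis tries to infer the average gradient norm of a variational quantum algorithm from a few values of its cost function. We determine how well this can be done in the worst case, when the circuit is a black box and the cost is evaluated exactly. Consider circuits with $m$ independently parameterized Pauli rotations, and a number of evaluations that is superlinear and subexponential in $m$. The narrowest confidence interval for the root-mean-square gradient then has endpoints in ratio $\beta^{m+o(m)}$, where

$$\beta=2^{-1/2}\,e^{\pi/8}\,(2+\sqrt3)^{\sqrt3/4}=1.8522\ldots$$

Linearly many non-adaptive evaluations come arbitrarily close to this base. The lower bound holds for adaptive algorithms with unlimited precision and computing time. If the evaluation points are independent and uniform, the optimal base rises to $\sqrt6$. We also find both constants for generators whose eigenvalue differences are integers of bounded size.

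## I. Introduction

The trainability of a variational quantum algorithm [1] is usually judged by the average size of its gradient. In a barren plateau this size decays exponentially with the number of qubits [2, 3]. The rate of decay is known only for special circuits, so one would like to measure it from data.

Pérez-Salinas, Wang and Bonet-Monroig [4] proposed to do so with information content (IC) [5]. Their method evaluates a cost function of $m$ parameters at $O(m)$ random points and returns an interval for the gradient norm, typically with endpoints a small factor apart. Working with exact cost values, they used it to fit the exponent and pre-factor of a barren plateau. It has since been run on hardware with up to 102 qubits [6]. This raises the question of how narrow such an interval can be if it must be valid for every landscape.

Earlier results do not settle the question. Cost differences detect barren plateaus [7], and sampling estimates the size of the gradient up to an additive error [8], but an additive error does not resolve an exponentially small quantity. Other estimators use a description of a structured circuit [9, 10]. Counting information gives no lower bound, because one exact evaluation can carry a great deal of it [11]. Mahler's inequality [12] bounds a polynomial in terms of its geometric mean, and for Pauli rotations it leads to an interval with endpoints in ratio about $6^{m/2}$.

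The closest work concerns product queries to a tensor. Meyer and Avron [13] showed that complex probes can be exponentially better than real ones. Meyer, Swartworth and Woodruff [14] obtained exponential query lower bounds by hiding a random product vector in Gaussian noise. Their bounds assume well-conditioned queries and do not identify the optimal approximation factor.

Here we find the optimal factor for variational landscapes, up to subexponential corrections. Our estimator extrapolates the cost function to one random complex point, and improves the base from $\sqrt6=2.449\ldots$ to $1.852\ldots$. Extrapolation is ill-conditioned, so a matching lower bound cannot assume good conditioning. We borrow the idea of a hidden product from Ref. [14], and build the product from the roots of a Gaussian polynomial. Two matrix inequalities then show that no linear combination of few evaluations can detect it.

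Section II sets up the problem. Section III gives the estimator and Section IV the lower bound. Section V applies the results to barren plateaus, and Section VI lists open questions. All proofs are in Appendix A.

## II. Background

### A. Landscapes of parameterized circuits

We consider cost functions

$$C(\theta)=\langle\psi_0|U^\dagger(\theta)\,\hat O\,U(\theta)|\psi_0\rangle,\qquad U(\theta)=\prod_{i=1}^m e^{-\mathrm i\theta_iV_i}W_i ,$$

with fixed unitaries $W_i$ and $\theta\in[0,2\pi)^m$. We assume that the eigenvalue differences of each $V_i$ are integers of absolute value at most $d$. Pauli rotations have $d=1$. We write $D=2d$. The letter $c$ denotes positive constants that depend only on $d$ and may change from line to line.

Such a cost function lies in the space $\mathcal T_{m,d}$ of real trigonometric polynomials with frequencies in $\{-d,\dots,d\}^m$ [15]. Conversely, every element of $\mathcal T_{m,d}$ occurs. To see this, apply $R_y(\theta_i)$ to $d$ fresh qubits for each $i$, and take for $\hat O$ a real combination of tensor products of $I$, $X$ and $Z$.

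As in Ref. [4], the target is $\|\nabla C\|=(\mathbb E_\theta|\nabla C(\theta)|^2)^{1/2}$ with $\theta$ uniform. If $\sigma(C)$ is the standard deviation of $C$, Parseval's identity gives

$$\sigma(C)\le\|\nabla C\|\le d\sqrt m\,\sigma(C).\tag{1}$$

We identify trigonometric polynomials with Laurent polynomials in $z_i=e^{\mathrm i\theta_i}$, and write $\|F\|$ for the $L^2$ norm on the torus. For vectors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|_p$ is the Schatten (quasi-)norm. Logarithms are natural.

### B. Landscape analysis as a query problem

**Definition 1 (Width).** An $N$-query algorithm receives the exact values of $C$ at no more than $N$ points, which it may choose randomly and adaptively, and returns a number $G$. It has *width* $K$ if, for every $C\in\mathcal T_{m,d}$,

$$\operatorname{Prob}\big(G\le\|\nabla C\|\le KG\big)\ge 2/3 .$$

The algorithm knows $m$ and $d$, but has no description of the circuit or the observable. Its processing of the data may be any measurable function.

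### C. Information content

The IC method computes slopes $\Delta C$ between consecutive points of a walk through the sample. It labels each slope as positive, negative, or at most $\epsilon$ in size, and computes an entropy of consecutive labels. Its proxy for $\|\nabla C\|$ is $\epsilon_M\sqrt m$, where the threshold $\epsilon_M$ maximizes this entropy.

The bounds in Ref. [4] model the slopes by a single Gaussian. They also replace the average over the torus by an average over the walk, with an additive error. Definition 1 asks what can be guaranteed without these two approximations.

## III. Estimating the norm of the gradient with linearly many evaluations

### A. A random complex point

Define

$$\Lambda(y)=\log\sum_{k=0}^{D}\binom Dk^2e^{(k-d)y},\qquad B_d=e^{\Lambda(0)}=\binom{4d}{2d}.$$

Let $x$ be a real random variable with density $\Lambda''/D$, and let $\varphi$ be an independent uniform angle. Set

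$$\zeta=e^{x/2+\mathrm i\varphi},\qquad \beta_d=\exp\!\Big(\tfrac12\,\mathbb E\log\cosh(d\,x)\Big).\tag{2}$$

The law of $\zeta$ is chosen so that, on logarithmic average, evaluation at $\zeta$ gives the exact norm of every $D$-th power of a linear polynomial.

**Lemma 1 (One parameter).**

(i) Every nonzero polynomial $\ell$ of degree at most one satisfies $\mathbb E\log|\ell(\zeta)^D|=\log\|\ell^D\|$.

(ii) Every nonzero vector-valued $F(z)=\sum_{|k|\le d}F_kz^k$ satisfies

$$0\le\mathbb E\log\frac{|F(\zeta)|}{\|F\|}\le\log\beta_d .$$

(iii) We have $B_d/2<\beta_d^2<B_d$, and $\beta_1=2^{-1/2}e^{\pi/8}(2+\sqrt3)^{\sqrt3/4}$.

See Appendix A.1 for the proof.

### B. The estimator

A circuit accepts only real angles. We reach a complex point by interpolating along a closed curve in the torus. Fix a resolution $L\ge1$.

1. Draw a uniform shift $s$, and put $F(\theta)=C(\theta+s)-C(\theta)$.
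2. Draw $m$ independent copies $(x_i,\varphi_i)$ of $(x,\varphi)$. Let $k_i$ be the integer nearest to $Lx_i$.
3. The function $R(t)=F(e^{\mathrm i\varphi_1}t^{k_1},\dots,e^{\mathrm i\varphi_m}t^{k_m})$ is a Laurent polynomial of degree at most $n=d\sum_i|k_i|$. If $n>100\,\mathbb En$, return $0$. Otherwise recover $R$ from its values at the $(2n+1)$-th roots of unity, each of which costs two queries.
4. Return $|R(e^{1/(2L)})|$ times a fixed normalizing factor.

**Theorem 1 (Upper bound).** For all $m,L\ge1$, this non-adaptive algorithm makes at most $cLm$ queries and has width at most

$$\beta_d^{\,m}\exp\!\big(c\,m/L+c\sqrt m\big).$$

Appendix A.2 contains the proof. The last step can amplify errors exponentially in $m$, so the theorem does rely on exact values.

## IV. A matching lower bound

### A. A product hidden in noise

Fix $N\ge3$ and put $r=(\log N)/m$. Until Theorem 2 we assume $r\le r_0$, where $r_0>0$ is sufficiently small in terms of $d$. Below, the variables $\xi$ are independent standard complex Gaussians, with $\mathbb E|\xi|^2=1$.

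Take weights $a_0=a_D=1/2$ and $a_k=r$ for $0<k<D$. The noise is the polynomial

$$g(z)=\sum_{k\in\{0,\dots,D\}^m}\xi_k\prod_{i=1}^m\sqrt{a_{k_i}}\,z_i^{k_i}.$$

Its one-variable version is $Q(z)=\sum_k\sqrt{a_k}\,\xi_kz^k$. Factor $Q$ into $D$ linear polynomials of equal norm, and list them in uniformly random order. All the factors then have the same law, which we call $\nu$. The hidden product is

$$u(z)=e^{\gamma m/2}\prod_{i=1}^m\ell_i(z_i)^D,\tag{3}$$

where $\gamma$ is Euler's constant and the $\ell_i\sim\nu$ are independent of each other and of $g$.

At any fixed complex point, $\ell^D$ and $Q$ have the same mean logarithm. This makes $u$ and $g$ look equally large at that point, although the norm of $u$ is larger by about $\beta_d^m$. The main task is to extend the comparison to arbitrary linear combinations of $N$ evaluations.

### B. Two matrix inequalities

The first inequality is of noncommutative Khintchine type [16, 17]. The usual upper estimate for exponents below two has constant $1$. We need the smaller constant $\Gamma(1+q)=\mathbb E|\xi|^{2q}$, and obtain it by averaging the row and column terms.

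**Lemma 2 (Gaussian contraction).** For $0<q<1$ and complex matrices $W_1,\dots,W_n$ of the same size,

$$\mathbb E\Big\|\sum_j\xi_jW_j\Big\|_{2q}^{2q}\le\frac{\Gamma(1+q)}2\Big[\operatorname{Tr}\Big(\sum_jW_jW_j^\dagger\Big)^q+\operatorname{Tr}\Big(\sum_jW_j^\dagger W_j\Big)^q\Big].$$

Appendix A.3 proves this by a maximum principle.

Lemma 2 controls products of Gaussian polynomials, whereas Eq. (3) repeats a single root $D$ times. The next lemma shows that correlations between the roots matter only at second order in $q$.

**Lemma 3 (Decoupling).** Let $0<q<1$, let $H$ be a matrix, and put $\mathcal F(X,Y)=\|e^{X/2}He^{Y/2}\|_{2q}^{2q}$ for Hermitian $X,Y$. Then

$$|\mathcal F(X,Y)-\mathcal F(X,0)-\mathcal F(0,Y)+\mathcal F(0,0)|\le q^2\|X\|_\infty\|Y\|_\infty\,e^{q(\|X\|_\infty+\|Y\|_\infty)}\mathcal F(0,0).$$

See Appendix A.4. The two inequalities combine into the comparison we need.

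**Lemma 4 (The product stays hidden).** Put $q=\sqrt r/\log(1/r)$. Every linear combination $w$ of at most $N$ evaluations at points of $\mathbb C^m$ satisfies

$$\mathbb E|w(u)|^{2q}\le N^c\big(\mathbb E|w(g)|^2\big)^q .$$

The proof, in Appendix A.5, places no restriction on the coefficients of $w$ or on the distances between the points.

### C. The optimal width

**Lemma 5 (Indistinguishable landscapes).** There are two distributions $\mathcal D_0,\mathcal D_1$ on $\mathcal T_{m,d}$ with the following properties.

(i) Under $\mathcal D_0$, almost surely $\|C\|\le1$.

(ii) Under $\mathcal D_1$, almost surely $\sigma(C)\ge\beta_d^m\exp(-c\,m\sqrt r\log(1/r))$.

(iii) The outputs of any $N$-query algorithm under $\mathcal D_0$ and $\mathcal D_1$ are within total variation distance $N^{-2}$.

Appendix A.6 gives the construction. Our main result follows.

**Theorem 2 (Lower bound).** Let $3\le N\le e^{m/2}$ and $r=(\log N)/m$. Every $N$-query algorithm has width at least

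$$\beta_d^{\,m}\exp\!\big(-c\,m\sqrt r\log(1/r)\big).$$

Consequently, if $d$ is fixed, $N/m\to\infty$ and $\log N=o(m)$, the optimal width is $\beta_d^{\,m+o(m)}$.

The proof is in Appendix A.7.

## V. Consequences for diagnosing barren plateaus

### A. Small circuits

The observables behind Lemma 5 have exponentially many coefficients. Against polynomially many queries, much smaller observables suffice.

**Corollary 1.** Fix $d$, an integer $k\ge1$ and $0<\varepsilon<1$. For all large $m$, every $m^k$-query algorithm has width at least $(\beta_d-\varepsilon)^m$. This holds even if it only has to succeed on circuits made of one layer of $R_y$ rotations, with an observable that is a tensor product of observables on $O(\log m)$ qubits each. The implied constant depends on $d$, $k$ and $\varepsilon$.

Appendix A.7 contains the proof.

For $n$ qubits and $m=n$ Pauli rotations, write $\|\nabla C\|=2^{\alpha n}$. With polynomially many exact evaluations, $\alpha$ can be confined to a window of length $\log_2\beta_1+o(1)=0.889\ldots+o(1)$, and in the worst case to no shorter one. Fitted exponents and pre-factors may well be accurate for a particular family of circuits, but a guarantee of this must use properties of that family.

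### B. Independent samples

Landscape analysis normally starts from random points. Independent points lose an exponential factor, however the values are processed.

**Theorem 3 (Independent samples).** Let $2\le N\le e^{m/2}$. Among algorithms whose queries are $N$ independent uniform points, the optimal width $K$ satisfies

$$\big|\log K-\tfrac m2\log B_d\big|\le c\sqrt{m\log N}.$$

In particular, $K=6^{m/2+o(m)}$ when $d=1$ and $\log N=o(m)$.

See Appendix A.8. For $d=1$, the product hidden in that proof is a multiple of $C=\prod_i\cos^2(\theta_i/2)$, the global cost of one layer of rotations [3].

This landscape also shows how far the IC proxy can be off. Suppose there are $e^{o(m)}$ sample points, each uniformly distributed, as in a Latin hypercube, and that all steps have length at least $e^{-o(m)}$. By Eq. (A9), with probability at least $0.99$ all slopes are at most $4^{-m}e^{o(m)}$. So is $\epsilon_M\sqrt m$, provided the maximal entropy is nonzero. The true value is $\|\nabla C\|=\sqrt{m/3}\,(\sqrt6/4)^m$.

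## VI. Conclusions

We have found the exponential rate of the best worst-case interval for the gradient norm that subexponentially many exact evaluations can provide. The linear, non-adaptive budget advocated in Ref. [4] is enough to approach this rate arbitrarily closely. The interval is nevertheless exponentially wide, and independent samples do not attain it.

The lower bound concerns multiplicative accuracy for black boxes. It does not restrict additive estimates, or methods that use the structure of the circuit. We have not determined the optimal width for $N=e^{rm}$ at fixed $r>0$, or for a sublinear number of designed queries. It would also be useful to identify natural circuit families on which IC achieves polynomial width.

## Appendix A: Proofs

### 1. Proof of Lemma 1

The function $\Lambda$ is even and convex, $\Lambda(y)=d|y|+o(1)$ at infinity, and $\Lambda''$ decays exponentially. Hence $\Lambda''/D$ is a symmetric probability density with finite moments. The function $y\mapsto d\,\mathbb E|x-y|$ has the same second derivative and asymptotes as $\Lambda$, so

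$$d\,\mathbb E|x-y|=\Lambda(y).\tag{A1}$$

(i) Write $\ell=l_0+l_1z$. If $l_0l_1=0$, the claim follows from $\mathbb Ex=0$. Otherwise put $y=\log|l_0/l_1|^2$. Jensen's formula gives

$$\mathbb E_\varphi\log|\ell(\zeta)|^2=\log|l_0l_1|+\tfrac12x+\tfrac12|x-y|.$$

By Eq. (A1), $\mathbb E\log|\ell(\zeta)|^{2D}=D\log|l_0l_1|+\Lambda(y)$. By the binomial theorem, this equals $\log\|\ell^D\|^2$.

(ii) Normalize $\|F\|=1$. If $F$ is scalar, write $z^dF=\ell_1\cdots\ell_D$ with factors of degree at most one. Hölder's inequality on the circle gives $1\le\prod_j\|\ell_j^D\|^{1/D}$. Part (i) and $\mathbb Ex=0$ then give the lower bound. For vector-valued $F$ with nonzero components $f_j$, concavity gives

$$\log|F|^2\ge\sum_j\|f_j\|^2\log\frac{|f_j|^2}{\|f_j\|^2},$$

and the scalar case applies.

For the upper bound, Jensen's inequality and the symmetry of $x$ give

$$\mathbb E\log\frac{|F(\zeta)|^2}{\cosh(d\,x)}\le\log\sum_{|k|\le d}|F_k|^2\,\mathbb E\frac{\cosh(kx)}{\cosh(d\,x)}\le0 .$$

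(iii) For $x\ne0$ we have $e^{d|x|}/2<\cosh(d\,x)<e^{d|x|}$, and $d\,\mathbb E|x|=\log B_d$ by Eq. (A1). This proves the inequalities.

For $d=1$, $\Lambda(y)=\log(2\cosh y+4)$. Let $y$ have density $\frac12\operatorname{sech}^2y$. The argument for Eq. (A1) shows that $\mathbb E_y|x-y|=\log(2\cosh x)$. Averaging over $x$ and substituting $\tanh y=\sin t$ gives

$$2\log\beta_1=\mathbb E\log(2+\cosh y)=\int_0^{\pi/2}\cos t\,\big[\log(1+2\cos t)-\log\cos t\big]\,\mathrm dt .$$

The second term contributes $1-\log2$. After integration by parts, the first equals

$$\int_0^{\pi/2}\Big(\frac12-\cos t+\frac{3/2}{1+2\cos t}\Big)\mathrm dt=\frac\pi4-1+\frac{\sqrt3}2\log(2+\sqrt3).\qquad\square$$

### 2. Proof of Theorem 1

Since $\mathbb En\le cLm$, the query count holds. Constant landscapes give the correct output $0$, so assume $\sigma=\sigma(C)>0$.

We have $\|F\|^2=\sum_{k\ne0}|\hat C_k|^2|e^{\mathrm ik\cdot s}-1|^2$, and each $k\cdot s$ is uniform modulo $2\pi$. By convexity,

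$$\mathbb E(\|F\|/\sigma)^{-1/2}\le\mathbb E|e^{\mathrm i\varphi}-1|^{-1/2}<\infty.$$

Thus $\sigma/c\le\|F\|\le2\sigma$ with probability at least $0.99$. Fix such an $s$.

Put $\tilde x_i=k_i/L$ and $\tilde\zeta_i=e^{\tilde x_i/2+\mathrm i\varphi_i}$, so that $R(e^{1/(2L)})=F(\tilde\zeta)$. Let $F^{(i)}$ be $F$ with its first $i$ variables set to $\tilde\zeta_1,\dots,\tilde\zeta_i$. Then

$$\log\frac{|F(\tilde\zeta)|}{\|F\|}=\sum_{i=1}^mY_i,\qquad Y_i=\log\frac{\|F^{(i)}\|}{\|F^{(i-1)}\|}.$$

Given the first $i-1$ variables, $Y_i=\log|P(\tilde\zeta_i)|$ for a vector-valued Laurent polynomial $P$ of degree at most $d$ and norm one.

The function $x\mapsto\mathbb E_\varphi\log|P(e^{x/2+\mathrm i\varphi})|^2$ is convex, by subharmonicity, and is at most $d|x|$. It is therefore $d$-Lipschitz. By Lemma 1(ii), the conditional mean of $Y_i$ lies in $[-d/L,\ \log\beta_d+d/L]$.

We next bound the conditional second moment. From above, $Y_i\le c(1+|\tilde x_i|)$. For a bound from below, project $P$ on the direction of its largest coefficient. The result has norm at least $(D+1)^{-1/2}$, so it can be written as $bz^{-d}\ell_1\cdots\ell_D$ with $\|\ell_j\|=1$ and $|b|\ge1/c$. For suitable angles $\alpha_j$,

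$$|\ell_j(e^{x/2+\mathrm i\varphi})|\ge2^{-1/2}e^{-|x|/2}|\sin(\varphi-\alpha_j)|.$$

Since $\log|\sin|$ is square integrable, the conditional second moment of $Y_i$ is at most $c$.

The sum of the $Y_i$ minus their conditional means thus has variance at most $cm$. By Chebyshev's inequality, with overall probability at least $0.97$ the algorithm does not stop early and

$$\sigma e^{-E}\le|F(\tilde\zeta)|\le\sigma\beta_d^me^{E},\qquad E=c(m/L+\sqrt m).$$

Take $G=|F(\tilde\zeta)|\beta_d^{-m}e^{-E}$ and apply Eq. (1). $\square$

### 3. Proof of Lemma 2

We use the representation

$$s^q=c_q\int_0^\infty\log(1+s/\tau)\,\tau^{q-1}\mathrm d\tau,\qquad c_q=\frac{q\sin\pi q}\pi .\tag{A2}$$

After a unitary change of the $\xi_j$ and removal of zero terms, we may assume that the $W_j$ are linearly independent. For a positive semidefinite $n\times n$ matrix $\Sigma$, let $\eta$ be a circular complex Gaussian vector with covariance $\Sigma$, and put $W_\eta=\sum_j\eta_jW_j$. Define

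$$\Psi(\Sigma)=\mathbb E\|W_\eta\|_{2q}^{2q},\qquad\Phi(\Sigma)=\tfrac12\operatorname{Tr}(\mathbb EW_\eta W_\eta^\dagger)^q+\tfrac12\operatorname{Tr}(\mathbb EW_\eta^\dagger W_\eta)^q .$$

Both functions are continuous and homogeneous of degree $q$. Moreover $\Phi>0$ away from zero, and $\Psi=\Gamma(1+q)\Phi$ on matrices of rank one.

Fix $\varepsilon>0$. Let $\Sigma_0$ maximize $(\Psi+\varepsilon(\operatorname{Tr}\Sigma)^q)/\Phi$ among matrices of trace one, and call the maximum $\kappa$. We show that $\Sigma_0$ has rank one. Then $\kappa\le\Gamma(1+q)+O(\varepsilon)$, and the lemma follows by letting $\varepsilon\to0$ and taking $\Sigma=I$.

Suppose that $\Sigma_0=BB^\dagger$, where $B$ has $k\ge2$ independent columns. Restrict to $\Sigma=BSB^\dagger$ with $S$ a Hermitian $k\times k$ matrix near $I$. All three functions are smooth in $S$, because the Gaussian density is smooth and the matrices inside $\Phi$ have fixed ranges. Let $h$ run over an orthonormal basis of the Hermitian $k\times k$ matrices, so that $\sum_hh_{ab}h_{a'b'}=\delta_{ab'}\delta_{ba'}$. In terms of directional derivatives, define

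$$\mathcal Lf=\sum_h\partial_h^2f(I)-\partial_I^2f(I).$$

The function $f=\kappa\Phi-\Psi-\varepsilon(\operatorname{Tr}\Sigma)^q$ is nonnegative and vanishes on the ray through $I$. Hence $\mathcal Lf\ge0$. The following three facts contradict this.

*(a) $\mathcal L\Psi=0$.* The Gaussian density on $\mathbb C^k$ with covariance $S$ has Fourier transform $e^{-v^\dagger Sv}$, suitably normalized. Since $\sum_h(v^\dagger hv)^2=(v^\dagger v)^2$, the operator $\mathcal L$ annihilates the transform. It therefore annihilates the density, and so $\Psi$.

*(b) $\mathcal L(\operatorname{Tr}\Sigma)^q>0$.* The matrix $M=B^\dagger B$ has rank at least two, so

$$\mathcal L(\operatorname{Tr}SM)^q=q(1-q)(\operatorname{Tr}M)^{q-2}\big[(\operatorname{Tr}M)^2-\operatorname{Tr}M^2\big]>0 .$$

*(c) $\mathcal L\Phi\le0$.* Put $V_a=\sum_jB_{ja}W_j$. The matrices inside $\Phi$ are

$$\rho(S)=\sum_{a,b} S_{ab}V_aV_b^\dagger,\qquad\rho'(S)=\sum_{a,b} S_{ab}V_b^\dagger V_a.$$

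Write $\rho,\rho'$ for their values at $I$. For $\tau>0$, set $A=(\tau+\rho)^{-1}$, $A'=(\tau+\rho')^{-1}$, and

$$X=\sum_aV_a^\dagger AV_a,\quad X'=\sum_aV_aA'V_a^\dagger,\quad Y=\rho A,\quad Y'=\rho'A'.$$

At $S=I$ we have $\partial_h^2\log\det(\tau+\rho(S))=-\operatorname{Tr}[A\rho(h)A\rho(h)]$, and similarly for $\rho'$. Summing over $h$ gives

$$-\mathcal L\big[\log\det(\tau+\rho(S))+\log\det(\tau+\rho'(S))\big]=\operatorname{Tr}X^2+\operatorname{Tr}X'^2-\operatorname{Tr}Y^2-\operatorname{Tr}Y'^2 .$$

Since $\operatorname{Tr}(X-Y')^2\ge0$ and $\operatorname{Tr}(X'-Y)^2\ge0$, the right side is at least twice

$$\operatorname{Tr}XY'+\operatorname{Tr}X'Y-\operatorname{Tr}Y^2-\operatorname{Tr}Y'^2.\tag{A3}$$

Work in eigenbases of $\rho$ and $\rho'$, with eigenvalues $s_i$ and $t_j$. The numbers $\omega_{ij}=\sum_a|(V_a)_{ij}|^2$ have row sums $s_i$ and column sums $t_j$. Hence (A3) equals

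$$\sum_{i,j}\omega_{ij}\Big[\frac{s_i+t_j}{(\tau+s_i)(\tau+t_j)}-\frac{s_i}{(\tau+s_i)^2}-\frac{t_j}{(\tau+t_j)^2}\Big]=\sum_{i,j}\frac{\omega_{ij}\,\tau\,(s_i-t_j)^2}{(\tau+s_i)^2(\tau+t_j)^2}\ge0 .$$

Integrating over $\tau$ with Eq. (A2) proves (c). $\square$

### 4. Proof of Lemma 3

Let $f(s,t)=\mathcal F(sX,tY)$. It is smooth, since $M=e^{sX/2}He^{tY/2}$ has constant rank. Put $\rho=MM^\dagger$ and $A=(\tau+\rho)^{-1}$. Then $\partial_s\log\det(1+\rho/\tau)=\operatorname{Tr}X-\tau\operatorname{Tr}XA$ and $\partial_t\rho=MYM^\dagger$. Therefore

$$|\partial_t\partial_s\log\det(1+\rho/\tau)|=\tau\,|\operatorname{Tr}[XAMYM^\dagger A]|\le\|X\|_\infty\|Y\|_\infty\operatorname{Tr}\frac{\tau\rho}{(\tau+\rho)^2}.$$

Applying $(\lambda\partial_\lambda)^2$ to Eq. (A2), written in the variable $\lambda$, gives

$$c_q\int_0^\infty\frac{\tau\lambda}{(\tau+\lambda)^2}\,\tau^{q-1}\mathrm d\tau=q^2\lambda^q .$$

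Hence $|\partial_s\partial_tf|\le q^2\|X\|_\infty\|Y\|_\infty f$. On $[0,1]^2$ we also have $f\le e^{q(\|X\|_\infty+\|Y\|_\infty)}f(0,0)$. Integration over this square gives the claim. $\square$

### 5. Proof of Lemma 4

Put $p=2q$ and $\delta=r^3$. For small $r_0$ we have $p\le1$ and $q\log(1/\delta)=3\sqrt r\le1$. Write $w(f)=\sum_{j\le N}b_jf(z^{(j)})$. We repeatedly use that a matrix of rank at most $N$ satisfies

$$\|M\|_2^p\le\|M\|_p^p\le N\|M\|_2^p.\tag{A4}$$

*Step 1: products of Gaussian polynomials.* For a tensor $S$ of order $m$ and $A\subseteq\{1,\dots,m\}$, let $S_A$ be the matrix whose rows carry the indices in $A$ and whose columns carry the rest. We claim that

$$\mathbb E\Big|\sum_kS_k\prod_i\xi_{i,k_i}\Big|^p\le\Gamma(1+q)^m\,2^{-m}\sum_A\|S_A\|_p^p .$$

The case $m=0$ is trivial. For the induction step, condition on the variables $\xi_{m,k}$ and apply the claim to the contracted tensor. Its matrix for $A\subseteq\{1,\dots,m-1\}$ has the form $\sum_k\xi_{m,k}W_k$. The block row of the $W_k$ is $S_A$ and their block column is $S_{A\cup\{m\}}$, so Lemma 2 completes the step.

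Now take $S_k=w(z^k)\prod_i\sqrt{a_{k_i}}$. This is a sum of $N$ product tensors, so every $S_A$ has rank at most $N$. Also $\|S_A\|_2^2=\mathbb E|w(g)|^2$. For independent copies $Q_i$ of $Q$ we obtain

$$\mathbb E\Big|w\Big(\prod_iQ_i(z_i)\Big)\Big|^p\le N\,\Gamma(1+q)^m\big(\mathbb E|w(g)|^2\big)^q.\tag{A5}$$

*Step 2: a smoothed evaluation.* Regard a linear polynomial as a row vector in $\mathbb C^2$. Define

$$T=\sum_{j\le N}b_j\bigotimes_{i=1}^m\begin{pmatrix}1\\z_i^{(j)}\end{pmatrix}^{\otimes D}.$$

Its tensor factors are labelled by a site $i\le m$ and a slot $k\le D$. For any linear polynomials $\ell_{ik}$, we have $w(\prod_{i,k}\ell_{ik}(z_i))=(\bigotimes_{i,k}\ell_{ik})\,T$. Put

$$X(\ell)=\log\!\big(\ell^\dagger\ell+\delta(1+\|\ell\|^2)^{-D}I\big),\qquad Z=\Big|\Big(\bigotimes_{i,k}e^{X(\ell_{ik})/2}\Big)T\Big|.$$

Since $e^{X(\ell)}\ge\ell^\dagger\ell$, we have $Z\ge|w(\prod_{i,k}\ell_{ik}(z_i))|$.

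A *coupling* is a law $\pi$ on $D$-tuples of linear polynomials with all marginals equal to $\nu$. We write $\mathbb E_\pi$ when the tuples at different sites are independent with law $\pi$. Let $\pi_=$ be the law of $(\ell,\dots,\ell)$, and let $\pi_Q$ be the law of the factors of $Q$. By Eq. (3),

$$\mathbb E|w(u)|^p\le e^{\gamma qm}\,\mathbb E_{\pi_=}Z^p.\tag{A6}$$

On the unit circle, a linear polynomial is bounded by $\sqrt2\|\ell\|$ and has geometric mean at least $\|\ell\|/\sqrt2$. Geometric means are multiplicative and at most the $L^2$ norm. So if $\ell$ is one of the equal-norm factors of $Q$, then $\|Q\|$ and $\|\ell^D\|$ are both within a factor $2^d$ of $\|\ell\|^D$. In particular, each moment of $\|\ell\|$ is bounded uniformly in $r$. We also have

$$\|X(\ell)\|_\infty\le\log(1/\delta)+D\log(1+\|\ell\|^2).\tag{A7}$$

*Step 3: changing the coupling.* We show that $\mathbb E_\pi Z^p\le N^c\,\mathbb E_{\pi'}Z^p$ for any two couplings. Replacing one slot at a time by an independent copy connects each coupling to $\nu^{\otimes D}$ in at most $D$ moves. It therefore suffices to treat couplings that give the same joint law to all slots other than one slot $k$.

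Write $T$ as a matrix whose rows carry slot $k$ of every site. It has rank at most $N$, and $Z=\|M\|_2$ for

$$M=\Big(\bigotimes_ie^{X_i/2}\Big)\,T\,\Big(\bigotimes_ie^{Y_i/2}\Big).$$

Here $X_i=X(\ell_{ik})$, and $Y_i$ is the sum of the transposed matrices $X(\ell_{ik'})$ for $k'\ne k$, each acting on its own slot. The law of $X_i$ is the same under both couplings, and so is the law of $Y_i$.

Switch from $\pi$ to $\pi'$ one site at a time. Condition on the other sites and absorb their matrices into $H$, so that $\|M\|_p^p=\mathcal F(X_i,Y_i)$. The means of $\mathcal F(X_i,0)$ and $\mathcal F(0,Y_i)$ do not change. By Lemma 3, Eq. (A7) and Hölder's inequality, the mean of $\mathcal F(X_i,Y_i)$ changes by at most

$$c\,q^2\log^2(1/\delta)\,\mathcal F(0,0)\le c\,r\,\mathcal F(0,0).$$

Under either coupling, Jensen's inequality and Eq. (A7) give

$$\mathbb E\mathcal F(X_i,Y_i)\ge\mathbb Ee^{-q(\|X_i\|_\infty+\|Y_i\|_\infty)}\,\mathcal F(0,0)\ge\mathcal F(0,0)/c .$$

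Each switch thus costs a factor $1+cr$, and all $m$ switches cost at most $e^{crm}=N^c$. Equation (A4) converts between $\|M\|_p^p$ and $Z^p$ at the cost of one more factor $N$.

*Step 4: removing the smoothing.* Work under $\pi_Q$. Let $Z_i$ be defined like $Z$, with the row vectors $\ell$ in place of $e^{X(\ell)/2}$ at the first $i$ sites. Then $Z_0=Z$ and $Z_m=|w(\prod_iQ_i)|$.

Condition on all sites except $i$. Applying their matrices to $T$ leaves a vector

$$T'=\sum_j\begin{pmatrix}1\\z_i^{(j)}\end{pmatrix}^{\otimes D}\otimes v_j .$$

For a polynomial $P$ in one variable, put $JP=\sum_jP(z_i^{(j)})v_j$. Then $Z_i=|JQ_i|$. Since every $a_k\ge r$,

$$|T'|^2=\sum_k\binom Dk|Jz^k|^2\le\frac{2^D}r\,\mathbb E|JQ_i|^2 .$$

The factors at site $i$ have a common norm $s$. With $\delta'=\delta(1+s^2)^{-D}$, expanding the tensor product gives

$$\Big\|\bigotimes_ke^{X(\ell_{ik})}-\bigotimes_k\ell_{ik}^\dagger\ell_{ik}\Big\|_\infty\le(s^2+\delta')^D-s^{2D}\le D\delta .$$

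It follows that $Z_{i-1}^2\le Z_i^2+cr^2\,\mathbb EZ_i^2$.

If $J=0$, both $Z_i$ and $Z_{i-1}$ vanish. Otherwise normalize $\mathbb EZ_i^2=1$. Then $Z_i^2$ is distributed as a convex combination of variables $|\xi_j|^2$, so $\mathbb EZ_i^{-1}\le\mathbb E|\xi|^{-1}=\sqrt\pi$ by convexity. The variables $Z_i^p$ and $Z_i^{-1}$ are negatively correlated, and $p\le1$. Hence

$$\mathbb EZ_{i-1}^p\le\mathbb E(Z_i+cr)^p\le\mathbb EZ_i^p+cr\,\mathbb EZ_i^{p-1}\le(1+cr)\,\mathbb EZ_i^p .$$

Multiplying over the sites gives $\mathbb E_{\pi_Q}Z^p\le N^c\,\mathbb E|w(\prod_iQ_i)|^p$.

*Conclusion.* Combining Eq. (A6), Steps 3 and 4, and Eq. (A5), we get

$$\mathbb E|w(u)|^p\le N^c\big(e^{\gamma q}\Gamma(1+q)\big)^m\big(\mathbb E|w(g)|^2\big)^q.$$

Finally $\log\Gamma(1+q)\le-\gamma q+q^2$ and $q^2m\le\log N$. $\square$

### 6. Proof of Lemma 5

*Norms.* We have $\mathbb E\|g\|^2=(1+(D-1)r)^m\le N^D$. Let $\ell\sim\nu$ and $Q$ be independent of $\zeta$. The $D$ factors of $Q$ all have law $\nu$, and $\mathbb E\log|\xi|^2=-\gamma$. So Lemma 1(i) gives

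$$\mathbb E\log\|\ell^D\|^2=\mathbb E\log|\ell(\zeta)|^{2D}=\mathbb E\log|Q(\zeta)|^2=-\gamma+\mathbb E\log\sum_ka_ke^{kx}\ge-\gamma+2\log\beta_d .$$

The last step uses $a_0+a_De^{Dx}=e^{d\,x}\cosh(d\,x)$ and $\mathbb Ex=0$.

The variance of $\log\|\ell^D\|$ is at most $c$, because $\|\ell^D\|$ is comparable to $\|Q\|$ and $|\xi_0|^2/2\le\|Q\|^2\le\sum_k|\xi_k|^2$. With probability at least $1/2$, therefore,

$$\|u\|\ge\beta_d^me^{-c\sqrt m}.\tag{A8}$$

From now on we condition $u$ on this event. Lemma 4 remains true with a larger constant.

For a polynomial $f$, write $\tilde f(\theta)=e^{-\mathrm id\sum_i\theta_i}f(e^{\mathrm i\theta})$, so that $\operatorname{Re}\tilde f\in\mathcal T_{m,d}$. Since $\Lambda\ge\Lambda(0)$, the middle coefficient of $\ell^D$ carries at most a fraction $\binom Dd^2/B_d<1$ of $\|\ell^D\|^2$. The nonconstant part of $\tilde u$ thus has norm at least $\|u\|/c$. Replacing $u$ by $\mathrm iu$ when necessary, we may assume $\sigma(\operatorname{Re}\tilde u)\ge\|u\|/c$. This does not change any $|w(u)|$.

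*Fixed queries.* Put $\varepsilon=N^{-4}$. Equip linear functionals with the inner product $\mathbb E\,w(g)\overline{w'(g)}$. Let $w_1,w_2,\dots$ be an orthonormal basis of the span of any $N$ evaluations. Subadditivity of $s\mapsto s^q$ and Lemma 4 give $\mathbb E(\sum_j|w_j(u)|^2)^q\le N^c$. Set $\lambda=N^{-c_1/q}$, with $c_1$ large in terms of $d$. By Markov's inequality,

$$\operatorname{Prob}_u\Big(\lambda^2\sum_j|w_j(u)|^2>\varepsilon^2\Big)\le\varepsilon .$$

*Adaptive queries.* We compare oracles for $f=g$ and $f=g+\lambda u$ by a truncation argument in the spirit of Refs. [14, 18]. Fix the random choices of the algorithm. We may assume that it makes exactly $N$ linearly independent evaluations, since dependent ones can be answered from earlier data. Gram–Schmidt turns these into orthonormal functionals $w_j$ with answers $y_j=w_j(f)$, where $w_j$ is a function of $y_1,\dots,y_{j-1}$.

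For $f=g$, unitary invariance of the Gaussian shows that the $y_j$ are independent standard Gaussians. Call this law $P_0$. For $f=g+\lambda u$ with $u$ fixed, the conditional law of $y_j$ is a standard Gaussian shifted by $h_j=\lambda w_j(u)$. Call this law $P_u$.

Let $P'_u$ be the law obtained by replacing $h_j$ by zero whenever $\sum_{i\le j}|h_i|^2>\varepsilon^2$. By the chain rule, the relative entropy of $P_0$ with respect to $P'_u$ is at most $\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$. The laws $P_u$ and $P'_u$ agree outside the event $\mathcal B_u=\{\sum_j|h_j|^2>\varepsilon^2\}$. So for every event $\mathcal E$,

$$P_u(\mathcal E)\ge P'_u(\mathcal E\setminus\mathcal B_u)\ge P_0(\mathcal E)-P_0(\mathcal B_u)-\varepsilon .$$

Under $P_0$ the queries are independent of $u$, so the bound for fixed queries gives $\mathbb E_uP_0(\mathcal B_u)\le\varepsilon$. The two transcripts are therefore within total variation distance $2\varepsilon$.

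*The distributions.* Condition $g$ on $\|g\|\le N^{d+2}$, which fails with probability at most $\varepsilon$. Let $\mathcal D_0$ and $\mathcal D_1$ be the laws of $C=N^{-d-2}\operatorname{Re}\tilde f$ in the two cases. Property (i) is immediate. A query to $C$ can be answered with one query to $f$, so the outputs are within distance $4\varepsilon\le N^{-2}$. This is (iii).

Under $\mathcal D_1$, Eq. (A8) gives

$$\sigma(C)\ge N^{-d-2}\lambda\|u\|/c-1\ge\beta_d^m\,e^{-cm\sqrt r\log(1/r)}-1,$$

where we used $\log(1/\lambda)=c_1m\sqrt r\log(1/r)$ and $r\ge1/m$. For small $r_0$ the first term is at least $2$, so the subtraction can be absorbed into $c$. This proves (ii). $\square$

### 7. Proofs of Theorem 2 and Corollary 1

For $r_0<r\le1/2$, the bound in Theorem 2 is below $1$ once $c$ is large. So let $r\le r_0$, and let $K_0$ be the bound in Lemma 5(ii). Suppose an algorithm has width less than $K_0/(d\sqrt m)$. By Eq. (1), the event $G\le d\sqrt m$ has probability at least $2/3$ under $\mathcal D_0$ and at most $1/3$ under $\mathcal D_1$. This contradicts Lemma 5(iii). The factor $d\sqrt m$ is absorbed into $c$. The last assertion of the theorem follows from Theorem 1 with $L$ proportional to $N/m$.

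For the corollary, put $N=m^k$. Choose $r_1\le r_0$ such that $\beta_de^{-c\sqrt r\log(1/r)}\ge\beta_d-\varepsilon/2$ for all $r\le r_1$. Split the parameters into blocks of sizes between $n=\lceil(\log N)/r_1\rceil$ and $2n$, and apply Lemma 5 to each block. Let $C=\prod_jC_j$, where the block landscapes are independent and are either all drawn from $\mathcal D_0$ or all drawn from $\mathcal D_1$. By Section II A, $C$ comes from a circuit and an observable of the stated form.

In the first case $\|C\|\le1$. In the second, $\sigma(C)\ge\prod_j\sigma(C_j)\ge(\beta_d-\varepsilon/2)^m$. A query to $C$ needs one query to each factor. Switching the factors one at a time shows that the output laws differ by at most $m/N^2\le1/m$. As above, the width is at least $(\beta_d-\varepsilon/2)^m/(d\sqrt m)$, which exceeds $(\beta_d-\varepsilon)^m$ for large $m$. $\square$

### 8. Proof of Theorem 3

*Upper bound.* Two independent uniform points can be written as $\theta$ and $\theta+s$, with $\theta$ and $s$ independent and uniform. They give the value $F(\theta)$, in the notation of Appendix A.2.

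For $\ell=l_0+l_1z$ we have $\|\ell^D\|^2\le B_d\max(|l_0|,|l_1|)^{2D}$, and this maximum is the geometric mean of $|\ell|$ on the circle. The argument for Lemma 1(ii) then gives Mahler's bound [12],

$$-\tfrac12\log B_d\le\mathbb E_\varphi\log\big(|P(e^{\mathrm i\varphi})|/\|P\|\big)\le0,$$

for nonzero vector-valued Laurent polynomials $P$ of degree at most $d$. Repeating Appendix A.2 with all $\tilde x_i=0$ gives width $B_d^{m/2}e^{c\sqrt m}$.

*Lower bound.* We may assume that $m$ is large. Let $u_0(\theta)=\prod_i(2\cos(\theta_i/2))^D$. Then

$$\sigma(u_0)^2=B_d^m-\binom Dd^{2m}\ge B_d^m/c.$$

At a uniform point, $\log u_0$ is a sum of $m$ independent centered variables that are bounded above and have finite variance. Bernstein's one-sided inequality and a union bound give

$$\operatorname{Prob}\Big(\max_{j\le N}u_0(\theta^{(j)})\le e^{c_2\sqrt{m\log N}}\Big)\ge0.99\tag{A9}$$

for a constant $c_2$ depending on $d$. This holds whenever each of the $N$ points is uniform, even if they are dependent.

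Let $g_0\in\mathcal T_{m,d}$ be the centered real Gaussian function with covariance

$$\mathbb E\,g_0(\theta)g_0(\theta')=(D+1)^{-m}\sum_{k\in\{-d,\dots,d\}^m}e^{\mathrm ik\cdot(\theta-\theta')}.$$

Then $\mathbb E\|g_0\|^2=1$, so $\|g_0\|\le10$ with probability at least $0.99$. The covariance matrix $\Sigma$ of its values at $N$ independent uniform points satisfies

$$\mathbb E\|\Sigma-I\|_2^2\le N^2(D+1)^{-m}\le(e/3)^m.$$

Hence $\Sigma\ge I/2$ with probability at least $0.99$.

Put $\lambda=e^{-c_2\sqrt{m\log N}}/(100\sqrt N)$. Suppose that $\Sigma\ge I/2$ and that the event in Eq. (A9) holds. The values of $g_0$ and of $g_0+\lambda u_0$ are then Gaussian vectors with covariance $\Sigma$, whose means are at distance at most $1/100$. Overall, the two data sets are within total variation distance $0.03$.

An algorithm of width $K$ returns $G\le10d\sqrt m$ on $g_0$, and $G\ge(\lambda\sigma(u_0)-10)/K$ on $g_0+\lambda u_0$, each with probability at least $0.65$. These two ranges must therefore overlap. Since $K\ge1$, it follows that

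$$K\ge\frac{\lambda\,\sigma(u_0)}{20d\sqrt m}\ge B_d^{m/2}e^{-c\sqrt{m\log N}}.\qquad\square$$
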